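# On Hamming–Hölder Stability of the Subdominant (Minmax) Ultrametric of Random Data: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A single edited dissimilarity can change $\Theta(n^2)$ entries of the subdominant (single-linkage) ultrametric. We ask what happens when the data are random and only the edits are adversarial. For i.i.d. continuous dissimilarities, we prove that the worst $k$ edits change $\Theta(k^{2/3}n^{4/3})$ entries in expectation, uniformly for $1\le k<n$. The adversary sees the whole matrix and may raise or lower entries by any amount. We then prove that no homogeneous geometry is more stable. The same lower bound holds, with an absolute constant, for points sampled from any homogeneous space, in any dimension, with or without independent noise. This second bound loses at most a factor $(\log n)^{1/3}$ when $k<\log n$. Both lower bounds use arbitrarily small edits.

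## 1 Introduction

Single linkage maps a dissimilarity $d$ on $n$ points to the largest ultrametric $u_d$ below it. Carlsson and Mémoli [2010] proved that this map is non-expansive in the Gromov–Hausdorff distance, which limits how far the entries of $u_d$ can move.

Mazumder, Roy and Rathore [2026] asked instead how many entries can move. They proved
$$\|u_d-u_{\tilde d}\|_0\le \bar L_T\,\|d-\tilde d\|_0,$$
where $\bar L_T$ depends on the cuts of the minimum spanning tree (MST) $T$. They also constructed inputs on which one edit changes $\Theta(n^2)$ entries.

### 1.1 Gaps in Earlier Theory and Motivation

These results concern the *Hamming modulus*
$$M_k(d):=\max\bigl\{\|u_d-u_{\tilde d}\|_0:\ \|d-\tilde d\|_0\le k\bigr\},$$
but they do not determine its size on typical data. Consider the classical null model of cluster analysis, in which all orderings of the entries are equally likely [Ling, 1973]. There $\bar L_T$ is at least of order $n^2/\log n$ (Section 4.1), so the bound above is vacuous after $O(\log n)$ edits.

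We show that the damage is polynomially smaller. After normalization it follows the Hölder law
$$\mathbb E M_k/n^2\asymp (k/n)^{2/3}.$$

| Data | Changed entries | Reference |
|---|---|---|
| Arbitrary | $M_k\le k\bar L_T$ | Mazumder et al. |
| Worst case | $M_1=\Theta(n^2)$ | Mazumder et al. |
| I.i.d. entries | $\mathbb EM_k=\Theta(k^{2/3}n^{4/3})$ | Theorem 3.1 |
| Any homogeneous sample, $k\ge\log n$ | $\mathbb EM_k=\Omega(k^{2/3}n^{4/3})$ | Theorem 3.2 |

### 1.2 Single Linkage and Critical Percolation

Other worst-case instabilities of single linkage are known for edge updates [Tseng et al., 2022] and point deletions [Li et al., 2025]. For random weights, the closest result is that of Israeli and Peled [2023]. They show that the rescaled MST becomes sensitive to random resampling at rate $n^{-1/3}$. Their perturbation is oblivious to the data, and they measure the shape of the tree.

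For adversarial perturbations, Luczak and McDiarmid [2001] and Bollobás, Janson and Riordan [2007] show that a supercritical giant component withstands $o(n)$ edits. These are qualitative statements at one threshold. To determine $M_k$ we must preserve exact merge heights at all thresholds, down to the critical window.

Our upper bound follows the giant component through geometrically spaced thresholds, as Addario-Berry, Broutin and Reed [2009] do for the MST diameter. It also uses a device from Krivelevich, Reichman and Samotij [2015]: cut a connected graph into blocks and join them by random edges.

Our general lower bound is related to the mean-field bounds of Aizenman and Barsky [1987], developed for marked random connection models by Caicedo and Dickson [2023]. Lemma A.5 adapts the argument of Duminil-Copin and Tassion [2016]. Lemma A.4 is a variant of the fluctuation and entropy bounds of Newman [1986], Dewan and Muirhead [2023] and Hutchcroft [2022]. Here these tools are used to bound the merge sizes of a finite dendrogram, with constants independent of the model.

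**Takeaway.** For i.i.d. entries, the damage from $k$ edits has the order of the number of pairs already joined at relative distance $(k/n)^{1/3}$ above the percolation threshold.

### 1.3 Contributions

- **A sharp law.** We determine $\mathbb EM_k$ up to constants for i.i.d. entries and every budget (Theorem 3.1).
- **Pure noise is extremal.** The lower bound extends to every homogeneous sampling model (Theorem 3.2).
- **Edits do not add up.** For i.i.d. entries, $k$ edits do only about $k^{2/3}$ times the damage of one (Corollary 3.3).

*The proofs are in the appendices.*

## 2 Notation, Assumptions, and Preliminaries

Let $V=\{1,\dots,n\}$ and $1\le k\le n-1$. A dissimilarity is a map $d:\binom V2\to[0,\infty)$, and $\|\cdot\|_0$ counts unordered pairs. The letters $c,C$ denote positive absolute constants that may change between lines. Logarithms are natural.

Let $G_t$ be the graph of pairs with $d\le t$, and $G_{t-}$ the graph of pairs with $d<t$. Then
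$$u_d(i,j)=\min\{t:\ i\text{ and }j\text{ are connected in }G_t\}.$$

**Assumption H (homogeneous sample).** Let $(\mathbb X,\mu)$ be a standard Borel probability space. Let $W(x,y,\xi)\ge0$ be measurable and symmetric in $x,y$. We set
$$d(i,j)=W(X_i,X_j,\xi_{ij}),$$
where the $X_i\sim\mu$ and the $\xi_{ij}\sim\mathrm{Unif}[0,1]$ are independent. We require:

1. For all $x,x'\in\mathbb X$, some $\mu$-preserving map $\sigma$ satisfies $\sigma x=x'$ and $W(\sigma y,\sigma z,\cdot)=W(y,z,\cdot)$ for all $y,z$.
2. The law of $d(1,2)$ has no atoms.

The model may depend on $n$. It includes uniform samples from spheres and flat tori, noisy versions of them, and symmetric block models. When $\mathbb X$ is a point, it gives i.i.d. entries.

By condition 1, the law of $d$ given $X_1=x$ does not depend on $x$. Hence the entries are pairwise independent, and almost surely distinct and positive. We assume distinct positive entries for $d$ throughout. The edited dissimilarity $\tilde d$ is unrestricted.

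### 2.1 Two Facts About Merges Used Throughout

Every component of $G_t$ spans a subtree of $T$. Each edge $e\in T$ joins two components of $G_{d(e)-}$. The product of their sizes is the *merge size* of $e$, and it equals the number of pairs with $u_d=d(e)$. Let $\Sigma_k$ be the sum of the $k$ largest merge sizes.

**Lemma 2.1 (Small edits).** There are $k$ arbitrarily small edits that change exactly $\Sigma_k$ entries of $u_d$. In particular, $M_k\ge\Sigma_k$.

For real $j\ge1$, let $N_j(t)$ be the number of components of $G_t$ of size at least $j$, and let $Z_j(t)$ be their total size. Let $Y(t)$ be the sum of the squared sizes of all components.

**Lemma 2.2 (Large clusters force large merges).** At every threshold:

(i) if $N_j>k$, then $kjZ_j\le2\Sigma_k$;

(ii) if $N_j\le k$, then $Z_j^2\le Y+2\Sigma_k$.

In particular, $\Sigma_k\ge kn/2$.

## 3 Sparse Edits of Random Data and Their Pairwise Impact

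The first theorem settles the null model.

**Theorem 3.1 (Two-thirds law).** Let the entries of $d$ be i.i.d. with an atomless law. For all $1\le k\le n-1$:

(i) $\quad c\,k^{2/3}n^{4/3}\le\mathbb E\Sigma_k\le\mathbb EM_k\le C\,k^{2/3}n^{4/3}$;

(ii) $\quad\mathbb P\bigl(\Sigma_k<x\,k^{2/3}n^{4/3}\bigr)\le Cx^{3/4}/k$ for $0<x\le c$.

**Remark.** *By (ii) and Markov's inequality, $k^{2/3}n^{4/3}$ is also the order of $M_k$ in probability. Arbitrary edits, which can rebuild the tree, do only a constant factor more expected damage than edits too small to reorder any entries.*

One might expect a well-chosen geometry to be more stable than pure noise. The next theorem rules this out for homogeneous samples.

**Theorem 3.2 (Universal lower bound).** Under Assumption H, for all $1\le k\le n-1$,
$$\mathbb EM_k\ \ge\ \mathbb E\Sigma_k\ \ge\ c\,k^{2/3}n^{4/3}\min\Bigl\{1,\frac{k}{\log n}\Bigr\}^{1/3}.$$
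The constant $c$ does not depend on $\mathbb X$, $\mu$ or $W$.

**Remark.** *For $k\ge\log n$, the infimum of $\mathbb EM_k$ over all homogeneous models is therefore $\Theta(k^{2/3}n^{4/3})$, and i.i.d. entries attain this order.*

Mazumder et al. give conditions under which the effects of several edits nearly add. The optimal damage in the null model behaves differently.

**Corollary 3.3.** For i.i.d. atomless entries:

(i) $\mathbb EM_k\asymp k^{2/3}\,\mathbb EM_1$;

(ii) $M_k/n^2\to0$ in probability if and only if $k/n\to0$.

**Remark.** *Changing a fixed fraction of the ultrametric takes one edit in the worst case and linearly many in the null model.*

## 4 Analytic Case Studies

### 4.1 Tree Cuts Under the Null Model

Deleting $e\in T$ leaves two parts $A_e,B_e$, and $\bar L_T\ge\max_e|A_e||B_e|$ by definition. Take exponential entries of mean $n$. With probability tending to one, $G_{2\log n}$ is connected and has maximum degree $O(\log n)$, so $T$ has this degree bound too. The largest branch at a centroid of $T$ then has between $cn/\log n$ and $n/2$ vertices. Thus
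$$\max_e|A_e||B_e|\ge cn^2/\log n,$$
whereas $M_1$ has order $n^{4/3}$.

This conflicts with Theorem 3.3(i) of Mazumder et al. That statement says that if $e$ is strictly lightest across its cut, then some edit of $e$ changes $|A_e||B_e|$ entries. It is false in general. Take
$$d(1,2)=1,\quad d(2,3)=2,\quad d(1,3)=3,\quad d(i,4)=3+i\quad(i\le3).$$
The edge $e=\{2,3\}$ satisfies the hypothesis, and its cut isolates the point $3$. Yet $u_{\tilde d}(3,4)=4$ for every edit of $e$, so at most two entries change. Their upper bounds and their quadratic example are unaffected.

### 4.2 The Role of Homogeneity

Let $d(i,j)=X_i+X_j$ with $X_i$ uniform on $[0,1]$. If neither $i$ nor $j$ is an endpoint of an edited pair, their ultrametric value remains $\min_vX_v+\max(X_i,X_j)$. Hence $M_k\le2kn$, and condition 1 of Assumption H cannot be dropped. The constant matrix has $M_k\le\binom{2k}2$, so condition 2 cannot be dropped either.

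Homogeneous samples can also be much less stable than noise. For uniform points on a circle, the last merge joins the two arcs between the two largest gaps. The gaps are exchangeable, so the arc sizes are $s$ and $n-s$ with $s$ uniform on $\{1,\dots,n-1\}$. Therefore $\mathbb EM_1\ge n(n+1)/6$.

## 5 Conclusion

On i.i.d. data, single linkage is Hamming–Hölder with sharp exponent $2/3$, and homogeneous geometry cannot improve this exponent. We have not removed the logarithmic loss in Theorem 3.2 for $k<\log n$. We also leave open the order of $M_k$ for samples from a torus of fixed dimension at least two.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 2.1

Increase the $k$ tree edges of largest merge size, by amounts small enough to preserve the order of all entries. The sequence of partitions is unchanged, and exactly these $k$ merge heights move. ∎

### A.2 Proof of Lemma 2.2

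Assume $N_j\ge1$, and call these $N_j$ components large. Exactly $N_j-1$ later merges have a large component on each side. Consider the last $r=\min(k,N_j-1)$ of them.

Just before these merges, the $Z_j$ vertices of the large components lie in $r+1$ clusters, in groups of sizes $z_0,\dots,z_r\ge j$. Any two vertices in different groups are joined by one of the $r$ merges. Hence
$$2\Sigma_k\ge\sum_a z_a(Z_j-z_a).$$
If $N_j>k$, then $Z_j-z_a\ge kj$, which gives (i). Otherwise the groups are the large components themselves, so $\sum z_a^2\le Y$, which gives (ii). The last assertion is (i) with $t=0$ and $j=1$. ∎

### A.3 The Largest Cluster

In A.3 and A.4, the entries are independent exponentials of mean $n$. Thus $G_t$ is an Erdős–Rényi graph with edge probability $p=1-e^{-t/n}$. We use two standard tools.

- *Harris's inequality.* An increasing and a decreasing function of independent variables have nonpositive covariance.
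- *Branching domination.* Restrict $G_t$ to $n'$ vertices. The total size of the components meeting $r$ given vertices is stochastically at most the total progeny of a Poisson$(tn'/n)$ branching process with $r$ ancestors.

The following estimates are of a standard kind. We prove them in the uniform form that we need.

**Lemma A.1.** Let $t>1$ and $\lambda=1-1/t$, with $\lambda^3n\ge1$. Let $K$ be a largest component of $G_t$. Then:

(i) $\mathbb EY(t)\le C\lambda^2n^2$;

(ii) the event $\mathcal A=\{t(n-|K|)\le(1-\lambda/4)n\}$ fails with probability at most $Ct^5/(\lambda^3n)$.

On $\mathcal A$ we have $|K|\ge\lambda n$.

*Proof.* (i) The claim is trivial for $t\ge2$, so assume $t<2$. Then $t-1\le2\lambda$.

Explore the component of a fixed vertex, processing one vertex per step, and let $\tau$ be its size. At step $s$, the conditional mean number of new vertices is at most $(n-s)t/n\le t-s/n$. In total $\tau-1$ new vertices are found. Thus $\mathbb E\tau-1\le t\,\mathbb E\tau-\mathbb E\tau^2/(2n)$, and so
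$$\mathbb E\tau^2\le2n(1+2\lambda\,\mathbb E\tau).$$

A Poisson$(t)$ branching process survives with probability at most $2(t-1)$. Its total progeny equals $r$ with probability $e^{-tr}(tr)^{r-1}/r!\le r^{-3/2}$. Hence $\mathbb P(\tau\ge s)\le4\lambda+3s^{-1/2}$. With $s_0=\lceil8\lambda n\rceil$,
$$\mathbb E\tau\le\mathbb E\min(\tau,s_0)+\frac{\mathbb E\tau^2}{s_0}\le4\lambda s_0+6\sqrt{s_0}+\frac1{4\lambda}+\frac{\mathbb E\tau}2 .$$
Since $\lambda^3n\ge1$, this gives $\mathbb E\tau\le C\lambda^2n$. Finally, $\mathbb EY=n\,\mathbb E\tau$.

(ii) Explore the whole graph, starting a new component whenever the current one is exhausted. Give each vertex an independent sequence of coins with success probability $p$. If the vertex is unseen at step $s$, its $s$-th coin decides whether it is adjacent to the vertex being processed.

Let $U_s$ count the vertices whose first $s$ coins all fail. After step $s$, at least $n-s-U_s$ vertices are seen but unprocessed. This quantity has mean $ng(s/n)$, where $g(x)=1-x-e^{-tx}$.

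Put $x_1=\lambda/(4t)$ and $x_2=\lambda+\lambda/(2t)$. If $n-s-U_s>0$ for all integers $s\in[x_1n,x_2n]$, then $|K|\ge(x_2-x_1)n$. This last inequality is the event $\mathcal A$.

Using $te^{1-t}\le e^{-\lambda^2/2}$ and $1-\lambda/2\ge e^{-\lambda/2-\lambda^2/4}$, we get
$$t\,g(x_2)=1-\lambda/2-te^{1-t}e^{-\lambda/2}\ge c\lambda^2 .$$
The function $g$ is concave with $g(0)=0$, and $x_1/x_2\ge1/(6t)$. So $g\ge c\lambda^2/t^2$ on $[x_1,x_2]$.

The variables $D_s=U_s-(1-p)U_{s-1}$ are martingale differences with $\mathbb ED_s^2\le np\le t$. Summation by parts gives
$$|U_s-\mathbb EU_s|=\Bigl|\sum_{r\le s}(1-p)^{s-r}D_r\Bigr|\le2\max_{r\le s}|D_1+\dots+D_r| .$$
By Doob's inequality, $\mathbb P(\mathcal A^c)\le Ct\lambda n/(n\lambda^2/t^2)^2=Ct^5/(\lambda^3n)$. ∎

### A.4 Damage Within One Window of Heights

Fix $t<t'<t''$. Let $K$ be a component of $G_t$, and let $\widehat K\supseteq K$ be its component in $G_{t''}$. For $v\in\widehat K$, let $\rho(v)$ be the first vertex of $K$ on the tree path from $v$ to $K$. The fibres of $\rho$ are the components left when the edges of $T[K]$ are deleted from $T[\widehat K]$.

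The next lemma is deterministic.

**Lemma A.2 (Protected pairs).** Let $F$ be the set of edited pairs. Suppose that $H\subseteq K$ lies in one component of $G_{t'}-F$, and that $\rho^{-1}(H)$ contains no endpoint of $F$. If $i,j\in\rho^{-1}(H)$ and $u_d(i,j)>t'$, then $u_{\tilde d}(i,j)=u_d(i,j)$.

*Proof.* Let $s=u_d(i,j)$, so that $t'<s\le t''$. The tree path from $i$ to $j$ consists of edges inside the fibres of $i$ and $j$ and, if $\rho(i)\ne\rho(j)$, a middle part from $\rho(i)$ to $\rho(j)$. The edges inside the fibres are unedited. Replace the middle part by a path in $G_{t'}-F$. This shows $u_{\tilde d}(i,j)\le s$.

The points $i,j$ lie in different components of $G_{s-}$. One of these components, say $A\ni i$, misses $K$. It spans a subtree of $T[\widehat K]$, so it lies in the fibre of $i$. Thus every pair leaving $A$ is unedited and has value at least $s$. Hence $u_{\tilde d}(i,j)\ge s$. ∎

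**Lemma A.3 (Window bound).** Let $t>1$ and $\lambda=1-1/t$, with $\lambda^3n\ge k$. Let $t'=t+(t-1)/32$ and $t'<t''\le t+(t-1)/8$. Let $\Delta$ be the largest number of pairs with $u_d\in(t',t'']$ that $k$ edits can change. Then
$$\mathbb E\Delta\le Ct^5\,\frac{kn\ell}{\lambda},\qquad\text{where }\ell=\log\frac{e\lambda^3n}{k}\ge1 .$$

*Proof.* Let $K$ be the largest component of $G_t$, with ties broken by least vertex label, and let $\mathcal A$ be as in Lemma A.1. We have $\Delta\le Y(t'')$ and $\lambda\le1-1/t''\le2\lambda$. Harris's inequality and Lemma A.1 give
$$\mathbb E[\Delta;\mathcal A^c]\le\mathbb EY(t'')\,\mathbb P(\mathcal A^c)\le Ct^5n/\lambda .$$

Now condition on $K$ and on the graph $G_t[K]$, with $\mathcal A$ holding. Until the last line of the proof, probabilities and $L^2$ norms are conditional. Put
$$y=\frac{|K|}{\lambda n}\ge1,\qquad\gamma=\frac\lambda8,\qquad\beta=\frac{\gamma^2}2,\qquad m=\Bigl\lceil\frac{576\,\ell}{\lambda^2}\Bigr\rceil .$$

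*Step 1: the fibres are small.* The entries inside $K$, those leaving $K$, and those outside $K$ form three independent families. Entries leaving $K$ equal $t$ plus independent exponentials. Entries outside $K$ are conditioned only on the event that no component there outranks $K$. This event is increasing in the entries. By Harris's inequality, we may drop this conditioning when bounding increasing functions of $G_{t''}[V\setminus K]$ from above.

That graph is subcritical, because
$$t''(n-|K|)/n\le(1+\lambda/8)(1-\lambda/4)\le1-\gamma .$$
Let $\zeta$ be the total progeny of a Poisson$(1-\gamma)$ process. Since $\mathbb E\zeta=1/\gamma$, pairs outside $\widehat K$ contribute at most $n/\gamma$ to $\mathbb E\Delta$. Also $\mathbb Ee^{\beta\zeta}\le1+\gamma$, by induction on the number of generations, because $e^{\beta+(1-\gamma)\gamma}\le1+\gamma$.

For $B\subseteq K$, put $w(B)=|\rho^{-1}(B)|$. Each vertex of $\rho^{-1}(B)\setminus B$ is connected in $G_{t''}[V\setminus K]$ to a $G_{t''}$-neighbour of $B$. The number of these neighbours is dominated by a Poisson variable of mean $|B|(t''-t)(n-|K|)/n\le\gamma|B|$. Therefore $\mathbb Ee^{\beta w(B)}\le e^{(\beta+\gamma^2)|B|}=e^{3\beta|B|}$, and
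$$\mathbb P\bigl(w(B)\ge3|B|+x\bigr)\le e^{-\beta x}\qquad(x\ge0).\tag{1}$$

Take $B=K$. Since $\lambda^{-2}\le\lambda n\le|K|$, we get
$$\bigl\||\widehat K|\bigr\|_{L^2}\le C|K|=Cy\lambda n .\tag{2}$$
We will show that pairs inside $\widehat K$ contribute at most $Cy^2\lambda nkm$ to $\mathbb E\Delta$. If $|K|<m$, this follows from (2), so assume $|K|\ge m$.

*Step 2: the core is hard to split.* Walk around a spanning tree of $G_t[K]$, chosen as a function of that graph, using each edge twice. List the vertices in order of first visit. Cut the list into $N=\lfloor|K|/m\rfloor$ consecutive *blocks*, each of size between $m$ and $2m$. Each block is connected by its own segment of the walk, and each edge lies in at most two segments.

Form a graph $\Gamma$ on the blocks by joining two blocks if $G_{t'}$ has an edge between them. Its edges are independent. Each is absent with probability at most $e^{-\kappa}$, where $\kappa=\lambda m^2/(32n)$. Since $|K|/(2m)\le N\le y\lambda^3n$,
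$$\kappa N\ge y\lambda^2m/64\ge9y\ell,\qquad\log(eN/k)\le\ell+\log y\le y\ell .$$

Consider partitions of the blocks into sets $\mathcal X,\mathcal Y,\mathcal Z$ such that $|\mathcal X|\le|\mathcal Y|$, $|\mathcal Z|\le4k$, and no edge of $\Gamma$ joins $\mathcal X$ to $\mathcal Y$. Let $R$ be the largest possible $|\mathcal X|$. If $|\mathcal X|=r\ge4k$, then $|\mathcal Y|\ge N/3$. A union bound over $\mathcal X$ and $\mathcal Z$ gives
$$\mathbb P(R=r)\le(eN/r)^{2r}e^{-\kappa Nr/3}\le e^{-r}\qquad(r\ge4k).$$
Hence $\|R\|_{L^2}\le Ck$.

*Step 3: all edit sets at once.* Let $|F|\le k$. Call a block $B$ *spoiled* if its segment uses an edge of $F$, or if $\rho^{-1}(B)$ contains an endpoint of $F$. At most $4k$ blocks are spoiled. Delete them from $\Gamma$, and let $H$ be the union of the blocks in a largest remaining component (empty if none remains).

Each unspoiled block is connected in $G_t-F$, and edges between unspoiled blocks are unedited. So $H$ satisfies the hypotheses of Lemma A.2.

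At most $3R$ unspoiled blocks lie outside $H$. Indeed, if the largest component has at least a third of the unspoiled blocks, apply the definition of $R$ to that component and the rest. Otherwise the components can be split into two groups, each with at least a third of the unspoiled blocks. It follows that
$$|\widehat K\setminus\rho^{-1}(H)|\le\Xi:=7m(4k+3R)+\sum_B\bigl(w(B)-7m\bigr)_+ ,$$
where the sum is over all blocks. The variable $\Xi$ does not depend on $F$.

By (1) and $\beta m\ge2\ell$, each term of the sum has $L^2$ norm at most $\sqrt2\,\beta^{-1}e^{-\ell}$. There are $N\le yke^{\ell}$ terms, so $\|\Xi\|_{L^2}\le Cykm$.

By Lemma A.2, at most $|\widehat K|\,\Xi$ pairs inside $\widehat K$ are counted by $\Delta$. By (2) and Cauchy–Schwarz, this product has mean at most
$$Cy^2\lambda nkm\le Cy^2kn\ell/\lambda .$$
Finally, remove the conditioning and use $\mathbb Ey^2\le C$, which follows from Lemma A.1(i). ∎

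### A.5 Two Inequalities for Poisson Samples

Work under Assumption H. Fix $t$ and let $\varphi(x,y)=\mathbb P(W(x,y,\xi)\le t)$. Take a Poisson process of intensity $\nu\mu$, add a root $o$, and join each pair of vertices independently with probability $\varphi$. Coincident points count as distinct vertices.

Let $\mathcal K$ be the component of the root, and put
$$\pi_j(\nu)=\mathbb P(|\mathcal K|\ge j),\qquad\chi(\nu)=\mathbb E|\mathcal K| .$$
By homogeneity, these quantities do not depend on the position of the root. Primes denote derivatives in $\nu$.

We use Poisson thinning in the following form. Suppose we successively reveal the undiscovered neighbours of known vertices $x_1,\dots,x_r$. Then the vertices that remain undiscovered form a Poisson process, with intensity multiplied by $\prod_a(1-\varphi(x_a,\cdot))$. Untested edges remain independent.

**Lemma A.4 (Upper bounds on growth).** For every integer $j\ge1$,
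$$\nu\pi_j'\le\sqrt{j\pi_j}\qquad\text{and}\qquad\nu\pi_j'\le2\pi_j^{3/4}\sum_{r\in\{1,2,4,\dots\},\ r<j}\sqrt r\,\pi_r^{1/4}.$$

*Proof.* Explore $\mathcal K$ breadth first, listing its vertices as $x_1=o,x_2,\dots$. The new neighbours of $x_a$ form a Poisson process of intensity $\nu\mu_a$, where
$$\mu_a(dy)=\varphi(x_a,y)\prod_{b<a}\bigl(1-\varphi(x_b,y)\bigr)\,\mu(dy).$$
Let $l_a$ be the mass of $\mu_a$.

We can drive this exploration by one Poisson clock, with independent exponential gaps $E_1,E_2,\dots$ of rate $\nu$. Given $x_1,\dots,x_i$, lay intervals of lengths $l_1,\dots,l_i$ end to end. Stop if $E_1+\dots+E_i$ lies beyond them. If it lies in the $a$-th interval, draw $x_{i+1}$ from $\mu_a/l_a$ using an auxiliary uniform variable. Each $l_a$ is known before the clock enters the $a$-th interval, so this construction has the correct law.

The event $\mathcal B_j=\{|\mathcal K|\ge j\}$ is thus determined by $E_1,\dots,E_{j-1}$ and the auxiliary variables, through a rule that does not involve $\nu$. Differentiating the exponential densities gives
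$$\nu\pi_j'=\mathbb E\Bigl[\mathbf 1_{\mathcal B_j}\sum_{i<j}(1-\nu E_i)\Bigr].$$
Cauchy–Schwarz gives the first inequality.

For the second, split the sum into pieces $S_r$ over the ranges $r\le i<\min(2r,j)$, where $r$ is a power of two. Then $\mathbb ES_r^4\le9r^2$, and $S_r$ is independent of $\mathcal B_r\supseteq\mathcal B_j$. Hölder's inequality gives $\mathbb E[\mathbf 1_{\mathcal B_j}S_r]\le\pi_j^{3/4}(9r^2\pi_r)^{1/4}$. Sum over $r$. ∎

**Lemma A.5 (Lower bound on growth).** For $0<h<1$, let
$$Q=1-\mathbb E(1-h)^{|\mathcal K|-1},\qquad\chi_h=\mathbb E\bigl[|\mathcal K|(1-h)^{|\mathcal K|-1}\bigr].$$
Then $Q+\nu Q'+\chi_h/\chi\ge1$.

*Proof.* For measurable $g:\mathbb X\to[0,1]$, split the Poisson process into independent parts of intensities $\nu g\mu$ and $\nu(1-g)\mu$. Let $\mathcal K_g$ be the component of the root using only the first part. Let $\mathcal N$ be the set of vertices of the second part adjacent to $\mathcal K_g$. Put $a(g)=\mathbb E|\mathcal K_g|$ and $b(g)=\mathbb E|\mathcal N|$.

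Each vertex of $\mathcal K\setminus\mathcal K_g$ is reached from some vertex of $\mathcal N$ by a path whose other vertices avoid $\mathcal K_g\cup\mathcal N$. Given $\mathcal K_g$ and $\mathcal N$, the remaining vertices are Poisson with intensity at most $\nu\mu$. Their edges to each other and to $\mathcal N$ are untested. By homogeneity, each vertex of $\mathcal N$ accounts for at most $\chi$ vertices in expectation. Thus
$$\chi\le a(g)+b(g)\chi .\tag{3}$$

Now colour each non-root vertex of the original process green, independently with probability $h$. Then $Q$ is the probability that $\mathcal K$ contains a green vertex. Reveal the set $\mathcal G$ of vertices connected to a green vertex in the graph without the root. Put
$$f(y)=\prod_{z\in\mathcal G}\bigl(1-\varphi(y,z)\bigr),\qquad g=(1-h)f .$$
Given $\mathcal G$, the other non-root vertices are Poisson with intensity $\nu g\mu$. Independently of them, the root has no edge to $\mathcal G$ with probability $f(o)$. This is exactly the event that $\mathcal K$ has no green vertex, and on it $\mathcal K$ has the law of $\mathcal K_g$. Hence
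$$1-Q=\mathbb Ef(o),\qquad\chi_h=\mathbb E[f(o)a(g)].$$

Differentiating the Poisson weights shows that $Q'$ is the probability that adding one $\mu$-distributed vertex newly connects the root to a green vertex. The added vertex $y$ does so precisely when three things hold:

- the root has no edge to $\mathcal G$;
- $y$ is adjacent to $\mathcal K$;
- $y$ is green or adjacent to $\mathcal G$.

The last condition has conditional probability $1-g(y)$. Therefore $\nu Q'=\mathbb E[f(o)b(g)]$. Multiplying (3) by $f(o)$ and taking expectations gives $\chi(1-Q)\le\chi_h+\chi\nu Q'$. ∎

## Appendix B. Proofs of the Main Theorems and Corollary

### B.1 Proof of Theorem 3.1

Both $M_k$ and $\Sigma_k$ depend only on the order of the entries. We may therefore take exponential entries of mean $n$.

**Upper bound.** Put $\varepsilon=(k/n)^{1/3}$, so that
$$k^{2/3}n^{4/3}=\varepsilon^2n^2=kn/\varepsilon .$$
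The bound is trivial for $\varepsilon>1/2$, so assume $\varepsilon\le1/2$. Set
$$t_j=1+2\varepsilon(33/32)^j,\qquad\lambda_j=1-1/t_j\ge\varepsilon,\qquad t^*=2+4\log(1/\varepsilon).$$
We divide the pairs into three classes according to their value in $u_d$.

*Values at most $t_1$.* By Lemma A.1(i), the expected number of such pairs is at most $C\varepsilon^2n^2$.

*Values in $(t_1,t^*]$.* Apply Lemma A.3 to $(t_j,t_{j+1},t_{j+2})$ for each $j\ge0$ with $t_j\le t^*$. These windows cover $(t_1,t^*]$. When $t_j\le2$, we have $\lambda_j\asymp\varepsilon(33/32)^j$, so those windows contribute at most
$$\frac{Ckn}{\varepsilon}\sum_{j\ge0}(j+1)(32/33)^j\le\frac{Ckn}\varepsilon .$$
When $t_j>2$, we have $\lambda_j>1/2$, and the $t_j$ grow geometrically. Those windows contribute at most $Ckn\,(t^*)^5\log(e/\varepsilon)\le Ckn/\varepsilon$.

*Values above $t^*$.* By Lemma A.1(ii), $G_2$ has a component of size at least $n/2$, except with probability $C/n$. Given such a $G_2$, each other vertex has no $G_{t^*}$-edge to this component with probability at most $e^{-(t^*-2)/2}=\varepsilon^2$. So the expected number of these pairs is at most $Cn+\varepsilon^2n^2\le C\varepsilon^2n^2$.

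Adding the three classes gives $\mathbb EM_k\le C\varepsilon^2n^2$.

**Lower bound.** Let $0<\eta\le1/4$ be small, and put $m=\eta(n/k)^{2/3}$. We show that
$$\mathbb P\bigl(\Sigma_k<\tfrac12\eta^2k^{2/3}n^{4/3}\bigr)\le C\eta^{3/2}/k .\tag{4}$$
The threshold in (4) equals $(km)^2/2$. If $m<1$, it is less than $kn/2$, and the probability is zero by Lemma 2.2. Assume $m\ge1$.

Let $J_s$ count the tree components of $G_1$ with $s$ vertices. For $s\le2m\le n^{2/3}/2$, we have $\binom ns\ge(n^s/s!)\,e^{-s^2/(2n)-s^3/n^2}$. Cayley's and Stirling's formulas then give
$$\mathbb EJ_s=\binom ns s^{s-2}(e^{1/n}-1)^{s-1}e^{-s+s(s+1)/(2n)}\ge c\,ns^{-5/2}.$$
Hence $J=\sum_{m\le s\le2m}J_s$ has mean at least $c\eta^{-3/2}k$. This exceeds $2k$ for small $\eta$.

The expected number of ordered pairs of distinct tree components of sizes $s,s'$ is
$$\mathbb EJ_s\,\mathbb EJ_{s'}\,\binom{n-s}{s'}\binom n{s'}^{-1}e^{ss'/n}\le\mathbb EJ_s\,\mathbb EJ_{s'} .$$
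So $\operatorname{Var}J\le\mathbb EJ$, and Chebyshev's inequality gives $\mathbb P(J\le k)\le4/\mathbb EJ$.

If $J>k$, then Lemma 2.2(i) gives $2\Sigma_k\ge(km)^2$. This proves (4), which is (ii) with $x=\eta^2/2$. Fixing a small $\eta$ and using Lemma 2.1 completes the proof of (i). ∎

### B.2 Proof of Theorem 3.2

First let $k\ge\log n$. We will choose a large absolute constant $A\ge8$ and then a small $\eta>0$. The constants $C$ below depend on neither. Put
$$S=\eta k^{1/3}n^{2/3},\qquad m=\frac Sk,\qquad\theta=\frac{AS}n,\qquad\psi(j)=\max\Bigl\{\frac mj,\frac jm\Bigr\}.$$
Note that $\theta\sqrt m=A\eta^{3/2}$.

Suppose, for a contradiction, that $\mathbb E\Sigma_k\le S^2$. Since $\Sigma_k\ge kn/2$, this forces $n\ge m\ge1/(4\eta^3)$. For small $\eta$, therefore, $m$ and $n$ are large and $\theta<1$.

*Step 1: choosing a threshold.* The entries have no atoms, so $\mathbb EZ_m(t)$ increases continuously from $0$ to $n$. Fix $t$ with $\mathbb EZ_m(t)=AS$.

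For $j\le m$, we have $Z_j\le Z_m+km$ when $N_j\le k$. Otherwise Lemma 2.2(i) gives $Z_j\le2\Sigma_k/(kj)$. Thus $\mathbb EZ_j\le AS+S+2Sm/j$. For $j\ge m$, we have $Z_j\le Z_m$. In both cases,
$$\mathbb EZ_j/n\le2\theta\psi(j).\tag{5}$$

The two parts of Lemma 2.2 also give $Z_m\le\sqrt Y+\sqrt{2\Sigma_k}+2\Sigma_k/S$. By Jensen's inequality, $AS\le\sqrt{\mathbb EY}+4S$, and so
$$\mathbb EY\ge A^2S^2/4 .\tag{6}$$

*Step 2: passing to a Poisson sample.* The original sample consists of a root and $n-1$ further points. Its root component has mean size $\mathbb EY/n$, and has size at least $j$ with probability $\mathbb EZ_j/n$. Adding points can only enlarge this component. Since $\mathbb P(\mathrm{Poisson}(n)\ge n-1)\ge1/2$, (6) gives
$$\chi(n)\ge\frac{A^2S^2}{8n}=\frac{A\theta km}8 .\tag{7}$$

Let $\nu_0=n-\sqrt{2n\log n}\ge n/2$. Chernoff's bound gives $\mathbb P(\mathrm{Poisson}(\nu_0)\ge n)\le1/n\le\theta$. So (5) gives $\pi_j(\nu_0)\le3\theta\psi(j)$. Integrating the first inequality of Lemma A.4 yields
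$$\sqrt{\pi_j(n)}\le\sqrt{\pi_j(\nu_0)}+\tfrac12\sqrt j\,\log(n/\nu_0)\le\sqrt{\pi_j(\nu_0)}+\sqrt{2j\log n/n}.$$
Since $j\log n/n\le jk/n\le\theta\psi(j)$, we obtain
$$\pi_j(n)\le10\,\theta\psi(j)\qquad(j\ge1).\tag{8}$$

*Step 3: comparing the two growth bounds.* Take $\nu=n$ and $h=1/m$. For $r\le j$, we have $\psi(r)\le(j/r)\psi(j)$. So (8) and the second inequality of Lemma A.4 give
$$\nu\pi_j'\le C\theta\psi(j)\,j^{1/4}\sum_{r\in\{1,2,4,\dots\},\ r<j}r^{1/4}\le C\theta\psi(j)\sqrt j .$$

We have $Q=\sum_{j\ge2}h(1-h)^{j-2}\pi_j$. This series may be differentiated termwise because $0\le\nu\pi_j'\le\sqrt j$. Hence
$$Q+\nu Q'\le\frac{C\theta}m\sum_{j\ge1}e^{-j/m}\psi(j)\sqrt j\le C\theta\sqrt m=CA\eta^{3/2}.$$
Using (8) and $\log m\le\log n\le k$, we also have
$$\chi_h\le\sum_{j\ge1}(1-h)^{j-1}\pi_j\le C\theta m\log m\le C\theta km .$$
By (7), $\chi_h/\chi\le C/A$. Lemma A.5 now gives
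$$1\le CA\eta^{3/2}+C/A .$$
This is false when $A$ is large and $\eta$ is then small. Thus $\mathbb E\Sigma_k\ge\eta^2k^{2/3}n^{4/3}$ whenever $k\ge\log n$.

*Small budgets.* If $k<\log n$, put $k_0=\lceil\log n\rceil\le n-1$. The $k$ largest of $k_0$ numbers carry at least a fraction $k/k_0$ of their sum. Therefore
$$\mathbb E\Sigma_k\ge\frac k{k_0}\,\mathbb E\Sigma_{k_0}\ge\frac{c\,k\,n^{4/3}}{(\log n)^{1/3}} .$$
Lemma 2.1 transfers both bounds to $M_k$. ∎

### B.3 Proof of Corollary 3.3

Part (i) follows from Theorem 3.1(i) at budgets $k$ and $1$. For (ii), the variable $M_k/n^2$ lies in $[0,1]$, so it tends to zero in probability exactly when its mean does. By Theorem 3.1, that mean has order $(k/n)^{2/3}$. ∎
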